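\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Top}{\operatorname{top}}

\begin{document}

\title{\textbf{The price of order in shared processor scheduling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much total weighted overlap is lost on a single shared processor when the jobs must run on it non-preemptively and in nearly sorted order. The choice of jobs and of their shared parts remains free. If each job may be overtaken by at most $k$ longer jobs, then the worst-case fraction of the optimum that can be retained is exactly $1-1/(2^{k+2}-1)$, for every $k\ge0$. For $k=0$ this is $2/3$, and we attain it by an $O(n\log n)$-time algorithm; the earlier published ratios are $1/2$ and $5/8$. If instead each job may overtake at most $k$ shorter jobs, then the worst-case loss is $\Theta(1/k)$. Finally, if identical jobs must be consecutive, then the fraction is exactly $12/13$. Hence no algorithm that sequences jobs by a linear order on (processing time, weight) pairs guarantees more. Apart from the case $k=0$, our guarantees assert the existence of schedules and do not come with efficient algorithms.
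\end{abstract}

\section{Introduction}

Suppose that several agents use one subcontractor. Agent $j$ owns a job of size $p_j$ and a private processor. It pays $w_j$ for each unit of time during which the subcontractor's shared processor works on the job in parallel with the private one. The subcontractor decides whom to serve, for how long and in what order, and wants the largest total payment.

When all the rates $w_j$ are equal, it is optimal to serve shorter jobs first. Dereniowski and Kubiak~\cite{DK18} extended this to \emph{antithetical} instances, where a job never pays less than another job that is at least as long. They also obtained a $1/2$-approximation for all instances by serving a subset of the jobs in this order. We determine how far that approach can be taken, both when the order is kept exactly and when limited departures from it are allowed. Such limits are natural for the agents too, since an agent may accept being passed in the queue a few times but not arbitrarily often.

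Our main result concerns schedules in which no job is overtaken by more than $k$ longer jobs. In the worst case, the best of them earns exactly the fraction
\[1-\frac{1}{2^{k+2}-1}\]
of the optimum, that is, $2/3,\ 6/7,\ 14/15,\ldots$ for $k=0,1,2,\ldots$. The mirror restriction, that no job overtakes more than $k$ shorter ones, is much more expensive: its loss is of order $1/k$. One could also try to sort by a better criterion than processing time. However, sorting by any linear order on the pairs $(p_j,w_j)$ keeps identical jobs together, and we prove that this property alone costs exactly $1/13$ of the optimum in the worst case. All results are for one shared processor and non-preemptive schedules. We give an efficient algorithm only for $k=0$; the other guarantees are existence results.

\medskip
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} defines the problem and the three classes of schedules. Section~\ref{sec:prelim} collects the common tools. The main result is proved in Section~\ref{sec:delay}, and Section~\ref{sec:alg} gives the $O(n\log n)$-time $2/3$-approximation. Sections~\ref{sec:advance} and~\ref{sec:grouped} prove the $\Theta(1/k)$ and $12/13$ bounds.

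\section{Related work}\label{sec:related}

Vairaktarakis and Aydinliyim~\cite{VA07} proved that processing time order is optimal for equal weights, and Hezarkhani and Kubiak~\cite{HK15} showed that preemptions do not change this. Dereniowski and Kubiak~\cite{DK17} studied weighted jobs on several shared processors. They proved that synchronized optimal schedules exist and that the problem is strongly NP-hard when the number of processors is part of the input. They also found a duality between processing times and weights, and a family of instances whose optimal schedules are V-shaped. Section~\ref{sec:grouped} draws on both of these ideas.

The closest work is~\cite{DK18}. It shows that the ratio $1/2$ is tight for its \emph{key sequence} algorithm, which leaves open what other processing time ordered schedules can achieve. In~\cite{DK20} the ratio for one shared processor is raised to $5/8$, using a minimum-cost flow computation that is analyzed by scaling down an optimal schedule. This is the best published ratio that we know of. Section~\ref{sec:alg} sharpens the same scaling idea.

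Limits on how far a job may move from a reference order appear in rescheduling, see Hall and Potts~\cite{HP04}, and in runway scheduling, see Balakrishnan and Chandran~\cite{BC10}. We are not aware of earlier bounds of this kind for shared processors. Our proofs borrow three general techniques. We build sequences from the end, as in Lawler's rule~\cite{L73}. We use induction with reduced weights, as in the local ratio method~\cite{BBFR04}. We also round to a randomly shifted geometric grid, as Goemans and Kleinberg do in~\cite{GK98}.

\section{Problem formulation}\label{sec:problem}

An instance is a set $\jobs$ of $n$ jobs with processing times $p_j>0$ and weights $w_j\ge0$. A \emph{schedule} $\cS$ is a sequence of distinct jobs together with \emph{lengths} $x_j>0$. These jobs \emph{appear} in $\cS$, and we put $x_j=0$ for all others. The jobs that appear run back to back on the shared processor $\cM$ from time $0$, job $j$ from $s_j$ to $t_j=s_j+x_j$. The rest of $j$ runs on its private processor in $(0,p_j-x_j)$. The shared part must overlap the private part, so we require
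\begin{equation}\label{eq:feas}
t_j+x_j\le p_j\qquad\text{for each job $j$ that appears.}
\end{equation}
The \emph{value} of $\cS$ is its total weighted overlap $\varSigma(\cS)=\sum_j w_jx_j$. The largest value is denoted by $\opt$. Deleting or shortening jobs, and closing the gaps, preserves~\eqref{eq:feas}.

The problem \texttt{WSPS} of~\cite{DK18} also permits preemptions, idle time and shared work that overlaps nothing. By Theorem~\ref{thm:sync} below it has the same optimum. Idle time and non-overlapping work can be removed without reordering jobs or losing value, so our examples apply to all non-preemptive schedules of that model.

A job $i$ \emph{overtakes} a job $j$ if both appear, $i$ precedes $j$ and $p_i>p_j$. Two jobs are \emph{identical} if they have equal processing times and equal weights. We study three classes of schedules:
\begin{itemize}
\item a schedule has \emph{delay at most $k$} if each job is overtaken by at most $k$ jobs;
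\item it has \emph{advance at most $k$} if each job overtakes at most $k$ jobs;
\item it is \emph{grouped} if identical jobs that appear in it are consecutive.
\end{itemize}
Thus delay $0$ means that some subset of the jobs runs in processing time order. The \emph{ratio} of a class $\cC$ is the infimum, over all instances with $\opt>0$, of $\max_{\cS\in\cC}\varSigma(\cS)/\opt$.

\section{Preliminaries}\label{sec:prelim}

A schedule is \emph{synchronized} if \eqref{eq:feas} holds with equality for each job that appears. Then $x_j=(p_j-s_j)/2$.

\begin{theorem}[\cite{DK17}]\label{thm:sync}
Every instance of \textup{\texttt{WSPS}} has an optimal schedule that is non-preemptive, has no idle time and is synchronized.
\end{theorem}

In a synchronized schedule, for each job $j$ that appears and each real $\theta$,
\begin{equation}\label{eq:half}
\theta-t_j=\frac{\theta-s_j}{2}+\frac{\theta-p_j}{2}.
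\end{equation}
In an arbitrary schedule, $x_j\le(p_j-s_j)/2$. Induction on $m$ turns these two facts into the following.

\begin{observation}\label{obs:half}
\textup{(a)} If a synchronized schedule runs $m$ jobs with processing times at least $\theta$ within $[T,T']$, then $\theta-T'\le2^{-m}(\theta-T)$.

\textup{(b)} Let $T\le P$. In any schedule, $m$ jobs that start no earlier than $T$ and have processing times at most $P$ have total length at most $(1-2^{-m})(P-T)$.
\end{observation}

We write $a^+=\max\{a,0\}$ and $z(B)=\sum_{j\in B}z_j$.

\begin{lemma}\label{lem:swap}
Let $i$ precede $j$ in an optimal synchronized schedule, and let $p_i>s_j$. Then
\[w_i\ge w_j\left(1-\frac{(p_j-p_i)^+}{s_j-s_i}\right).\]
In particular, if $i$ precedes $j$ and $p_i\ge p_j$, then $w_i\ge w_j$.
\end{lemma}
\begin{proof}
Put $\tau=(s_j-s_i)/2$ and exchange the two jobs. Give $j$ the length
\[\frac{\min\{p_i,p_j\}-s_i}{2}=x_j+\tau-\frac{(p_j-p_i)^+}{2},\]
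which is at most $x_i$, and give $i$ the length $(p_i-s_j)/2=x_i-\tau$. Now $j$ starts at $s_i$, $i$ starts no later than $s_j$, and no other job starts later than before. So \eqref{eq:feas} holds, and optimality gives $w_j(\tau-(p_j-p_i)^+/2)\le w_i\tau$.
\end{proof}

Our inductions need to control both the value of a partial schedule and the time it uses. We do this by charging a price $c$ for time. A set $\cF$ of schedules of jobs from $B$ \emph{covers} a vector $z\ge0$ \emph{on $B$} if, for each $c\ge0$, some schedule in $\cF$ has lengths $y$ with
\[\sum_{i\in B}(w_i-c)y_i\ge\sum_{i\in B}(w_i-c)z_i.\]

\begin{lemma}\label{lem:append}
Let $j\in B$ and $z(B)+z_j\le p_j$. If $\cF$ covers $z$ on $B\setminus\{j\}$, then the schedules in $\cF$, together with those obtained from them by appending $j$, cover $z$ on $B$.
\end{lemma}
\begin{proof}
Fix $c\ge0$. If $w_j\le c$, use the schedule that $\cF$ provides for $c$. Otherwise put $\eta=(w_j-c)/2$ and take the schedule $y$ provided for $c+\eta$. Let it end at time $Y$, and append $j$ with length $(p_j-Y)/2$ if this is positive. At price $c$ the result is worth at least
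\[\sum_{i\ne j}(w_i-c-\eta)y_i+\eta p_j\ \ge\ \sum_{i\ne j}(w_i-c-\eta)z_i+\eta\bigl(z(B)+z_j\bigr)=\sum_{i\in B}(w_i-c)z_i.\qedhere\]
\end{proof}

Let $\cC$ be one of our classes and let $0<\rho\le1$. An instance is a \emph{counterexample} for $\cC$ and $\rho$ if all its schedules in $\cC$ have value less than $\rho\cdot\opt$. It is \emph{minimal} if no counterexample has fewer jobs.

\begin{lemma}\label{lem:min}
Let $x$ be the lengths of an optimal schedule for a minimal counterexample $\jobs$. For each proper subset $B$ of $\jobs$, the schedules in $\cC$ of jobs from $B$ cover $\rho x$ on $B$. Moreover, $x_j>0$ for all $j\in\jobs$.
\end{lemma}
\begin{proof}
Given $c\geq 0$, take the jobs $j\in B$ with $w_j>c$ and give them the weights $w_j-c$. This does not change which of them are identical. The new instance has optimum at least $\sum_{j\in B}(w_j-c)x_j$ and is not a counterexample, which proves the first claim. If some $x_j$ were zero, then $B=\jobs\setminus\{j\}$ and $c=0$ would show that $\jobs$ is not a counterexample.
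\end{proof}

\section{A tight bound for schedules with bounded delay}\label{sec:delay}

Fix $k\ge0$ and put
\[K=k+1,\qquad\gamma=\frac1{2^{K+1}-2},\qquad\rho=\frac1{1+\gamma}=1-\frac1{2^{k+2}-1}.\]
We begin with the example.

\begin{lemma}\label{lem:example}
The ratio of schedules with delay at most $k$ is at most $\rho$.
\end{lemma}
\begin{proof}
Take $K$ heavy jobs with processing time $P>1$ and weight $2$, and $N$ light jobs with processing time $1$ and weight $1$. Running the heavy jobs and then the light ones with lengths $1/2,1/4,1/8,\ldots$ gives $\opt\ge2-2^{-K}-2^{-K-N}$.

Consider a schedule with delay at most $k$. Its value is $Z+H$, where $Z$ is the total length of all jobs and $H$ is that of the heavy jobs. If at most $K-1$ heavy jobs appear, then $Z\le P$, and $H\le(1-2^{1-K})P$ by Observation~\ref{obs:half}(b). If all $K$ appear, then the last job is heavy. Its length $x$ satisfies $Z+x\le P$ and $H-x\le(1-2^{1-K})P$. In both cases the value is at most $(2-2^{1-K})P$. Letting $P\to1$ and $N\to\infty$ bounds the ratio by $(2-2^{1-K})/(2-2^{-K})=\rho$.
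\end{proof}

We now show that no instance is worse. Suppose that $\jobs$ is a minimal counterexample for this class and $\rho$. Let $\cS$ be an optimal synchronized schedule for $\jobs$. By Lemma~\ref{lem:min} all jobs appear in it. In the rest of this section $x_j$, $s_j$, $t_j$ and the order of jobs refer to $\cS$, and $C$ is the time at which $\cS$ ends.

For $B\subseteq\jobs$, let $\Top(B)$ consist of the $K$ jobs of $B$ with the largest processing times, or of all of $B$ if $|B|\le K$. Ties are broken by a fixed order on $\jobs$. Call $z$ \emph{attainable on $B$} if the schedules with delay at most $k$ cover $\rho z$ on $B$. A job of $\Top(B)$ that is placed last is overtaken by at most $k$ jobs of $B$. Therefore Lemmas~\ref{lem:append} and~\ref{lem:min} give:
\begin{enumerate}
\item[(A)] $z$ is attainable on $B$ if, for some $j\in\Top(B)$, it is attainable on $B\setminus\{j\}$ and
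\begin{equation}\label{eq:fit}
z(B)+z_j\le(1+\gamma)p_j;
\end{equation}
\item[(B)] $x$ is attainable on each proper subset of $\jobs$.
\end{enumerate}
Since $\jobs$ is a counterexample, no $z$ with $\sum_jw_jz_j\ge\opt$ is attainable on $\jobs$. We reach a contradiction by constructing such a vector. Informally, one job of $\Top(\jobs)$ is moved to the end and shortened, and the other $K-1$ are lengthened to make up for the loss.

\medskip
Let $\ell$ be the last job of $\Top(\jobs)$ and put $r=C-t_\ell$. By (A) and (B), inequality \eqref{eq:fit} fails for $z=x$, $B=\jobs$ and $j=\ell$. This says that $r>\gamma p_\ell$. So the last job of $\cS$ is not in $\Top(\jobs)$, and $\Top(\jobs)$ consists of $K$ jobs with processing times greater than $C$. We call them \emph{long} and name them $1,\ldots,K$ in the order of $\cS$; thus $\ell=K$. All other jobs are \emph{short}.

Put $t_0=0$ and $s_{K+1}=C$. For $0\le m\le K$, let $Q_m$ be the set of short jobs that run in $[t_m,s_{m+1}]$, and let $b_m=s_{m+1}-t_m$ be their total length. Define
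\[h=\gamma C,\qquad d=p_K-C,\qquad R=C-s_K.\]
Then $2^Kh=C/2+h$, $x_K=r+d$ and $R=2r+d$. Observation~\ref{obs:half}(a) and $t_m+x_m=p_m>C$ give
\begin{equation}\label{eq:rest}
C-t_m\le2^{-m}C\quad(0\le m\le K),\qquad C-t_m\le x_m\quad(1\le m\le K),
\end{equation}
and
\begin{equation}\label{eq:R}
h<r\le R/2\le x_K,\qquad 2h<R\le2^{1-K}C<4h.
\end{equation}
For $K=1$ we have $C=2h$, which already contradicts \eqref{eq:R}. So $K\ge2$. Put
\[a=2h-R/2,\qquad a_m=\min\{h,\ 2^{K-1-m}a\}\quad(0\le m\le K-1).\]
By \eqref{eq:R}, $0<a<h$.

\begin{lemma}\label{lem:a}
For $0\le m\le K-1$ it holds that $2^{K-1-m}a\ge2^{-m}h+b_m/2$. In particular, $a_0=h$.
\end{lemma}
\begin{proof}
Observation~\ref{obs:half}(a), applied to the jobs $m+1,\ldots,K-1$, and \eqref{eq:rest} give
\[2^{K-1-m}R\le C-s_{m+1}\le2^{-m}C-b_m.\]
Hence $2^{K-1-m}a\ge2^{-m}(2^Kh-C/2)+b_m/2=2^{-m}h+b_m/2$.
\end{proof}

Put $G=h-a=R/2-h$. Define $z_j=x_j$ for short jobs, and
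\[z_m=x_m+a_{m-1}-a_m\quad(1\le m\le K-1),\qquad z_K=x_K-G+d/4.\]
None of the jobs $1,\ldots,K-1$ is shortened. The first $m$ of them gain $h-a_m$ in total, and all of them together gain $G$. Also $z_K\ge0$ by \eqref{eq:R}.

\begin{lemma}\label{lem:value}
It holds that $\sum_jw_jz_j\ge\opt$.
\end{lemma}
\begin{proof}
For $1\le m<K$ we have $p_m>C>s_K$ and $(p_K-p_m)^+\le d$. By \eqref{eq:rest}, $s_K-s_m\ge x_m\ge C-t_m\ge R$. Lemma~\ref{lem:swap} therefore gives $w_m\ge w_K(1-d/R)$, and
\[\sum_jw_j(z_j-x_j)\ge w_K\left(G\Bigl(1-\frac dR\Bigr)-G+\frac d4\right)=w_Kd\left(\frac14-\frac GR\right).\]
This is non-negative, because $R<4h$ implies $G<R/4$.
\end{proof}

\begin{lemma}\label{lem:attain}
The vector $z$ is attainable on $\jobs$.
\end{lemma}
\begin{proof}
Start with $B=\jobs$ and repeatedly remove from $B$ the job $j$ of $\Top(B)$ that comes last in $\cS$. Stop as soon as a removal leaves a set on which $z=x$. By (A) and (B), it suffices to verify \eqref{eq:fit} for each removal. The first job removed is $K$. Since $G=r+d/2-h$,
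\[z(\jobs)+z_K=C+x_K-G+d/2=t_K+x_K+h\le(1+\gamma)p_K.\]

Consider a later removal of a job $j$ from a set $B$. Each long job of $B$ lies in $\Top(B)$, so $B$ contains no long job that follows $j$. Let $D$ be the total length in $\cS$ of the jobs of $B$ that follow $j$, and let $\theta$ be the completion time in $\cS$ of the last job of $B$. If $D>0$, then this last job is outside $\Top(B)$. Hence
\begin{equation}\label{eq:top}
\text{if $D>0$, then $\Top(B)$ has $K$ jobs, all with processing times greater than $\theta$.}
\end{equation}
Also, suppose that $j\in Q_m$ or $j=m$, where $m<K$. Since $z\ne x$ on $B$, one of the jobs $1,\ldots,m$ has been lengthened. So in this situation
\begin{equation}\label{eq:active}
a_m=2^{K-1-m}a<h.
\end{equation}

\emph{Case 1: $j\in Q_m$.} We first show that $D\le b_m/2$. Assume $D>0$. By \eqref{eq:top}, $\theta-t_j<x_j$. If $\theta\le s_{m+1}$, then $D\le x_j$ and $D+x_j\le b_m$. Otherwise $m<K$, and the job $m+1$, which is not in $B$, runs within $[t_j,\theta]$. Then, using \eqref{eq:rest},
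\[D+x_{m+1}\le x_j\qquad\text{and}\qquad D+x_j\le b_m+(C-t_{m+1})\le b_m+x_{m+1}.\]
In either case, adding the two inequalities gives $2D\le b_m$.

If $m=K$, then $D\le r/2<h$ and $G-x_K\le-h$ by \eqref{eq:R}. As $K\notin B$, we get $z(B)\le t_j-x_K+D+G\le t_j$. If $m<K$, then \eqref{eq:active}, Lemma~\ref{lem:a} and \eqref{eq:rest} give
\[z(B)\le t_j+D+h-a_m\le t_j+(1-2^{-m})h\le t_j+\gamma t_m\le t_j+\gamma p_j.\]
Both bounds imply \eqref{eq:fit}, because $t_j+z_j=p_j$.

\emph{Case 2: $j=m$ is a long job, $m<K$.} Here
\[z(B)+z_m\le p_m+h+(D+a_{m-1}-2a_m).\]
Since $h\le\gamma p_m$, it suffices to show that the term in parentheses is not positive. For $D=0$ this follows from $a_{m-1}\le2a_m$, so assume $D>0$.

By \eqref{eq:top}, $m$ is preceded by $K-1$ jobs with processing times greater than $\theta$. Observation~\ref{obs:half}(a) gives $x_m<\theta-s_m\le2^{1-K}\theta<4h$. If $m\le K-2$, then the same observation for the job $K-1$ gives $x_m\ge C-t_m\ge2R>4h$, which is impossible. Thus $m=K-1$ and $2a_m=4h-R$. As $a_{m-1}\le h$, it remains to prove that $R+D\le3h$.

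Only $K-2$ long jobs precede $m$, so some short job $f$ with $p_f>\theta$ precedes it too. Follow the distance from the current time to $C$, which never increases. By \eqref{eq:half}, each of those long jobs reduces it to at most a half, and $f$ reduces it to at most a half plus $(C-\theta)/2$. Hence
\[2(C-t_m)\le C-s_m\le2^{1-K}C+\frac{C-\theta}2<4h+\frac{C-\theta}2,\]
which rearranges to
\[3(C-t_m)+(\theta-t_m)<8h.\]
If $\theta\le s_K$, then $C-t_m\ge R+D$, so $R+D<8h/3$. Otherwise $\theta-t_m\ge D+x_K>D+h$ and $C-t_m\ge R$. Then $3R+D<7h$, and $R>2h$ yields $R+D<3h$.
\end{proof}

Lemmas~\ref{lem:value} and~\ref{lem:attain} show that no counterexample exists. With Lemma~\ref{lem:example} we obtain the main result.

\begin{theorem}\label{thm:delay}
For each $k\ge0$, every instance has a schedule with delay at most $k$ and value at least
\[\left(1-\frac1{2^{k+2}-1}\right)\opt.\]
The constant is best possible, even for instances with weights $1$ and $2$ and with two arbitrarily close processing times. \qed
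\end{theorem}

\section{An $O(n\log n)$-time $2/3$-approximation algorithm}\label{sec:alg}

For $k=0$ the bound is reached by one pass over the sorted jobs. Number the jobs so that $p_1\le\cdots\le p_n$. For $j=n,\ldots,1$ compute
\[y_j=\frac12\Bigl(w_j-\sum_{i>j}y_i\Bigr)^+.\]
Let $\cS_0$ be the synchronized schedule that runs the jobs with $y_j>0$ in increasing order of index. It is well defined, since in this order each job $j$ starts before time $p_j$.

\begin{theorem}\label{thm:alg}
The schedule $\cS_0$ can be computed with $O(n\log n)$ arithmetic operations and comparisons, and $\varSigma(\cS_0)\ge\frac23\opt$. No algorithm that runs a subset of the jobs in processing time order has a better worst-case guarantee.
\end{theorem}
\begin{proof}
Sorting dominates the running time. Since $w_j\le2y_j+\sum_{i>j}y_i$, the lengths $x$ of any schedule satisfy
\[\sum_jw_jx_j\le\sum_jy_j\Bigl(x_j+\sum_{i\le j}x_i\Bigr).\]
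For $\cS_0$ this is an equality, and the term in parentheses equals $p_j$ whenever $y_j>0$. So $\varSigma(\cS_0)=\sum_jy_jp_j$. In any schedule $x_j\le p_j/2$, and the jobs $1,\ldots,j$ use $\cM$ only before time $p_j$. So the term in parentheses is at most $3p_j/2$, and $\opt\le\frac32\varSigma(\cS_0)$. The last claim is Lemma~\ref{lem:example} with $k=0$.
\end{proof}

\section{A $\Theta(1/k)$ loss for schedules with bounded advance}\label{sec:advance}

\begin{theorem}\label{thm:advance}
For each $k\ge1$, the ratio of schedules with advance at most $k$ lies between
\[1-\frac{3\ln2}{2k}\qquad\text{and}\qquad1-\frac3{5(k+3)}.\]
The same bounds hold when both the advance and the delay must be at most $k$.
\end{theorem}
\begin{proof}
For the upper bound, let $N$ be even. Take a job $H$ with processing time $1$ and weight $2$. For each integer $i$ with $N/2<i<N$, add a job with processing time $i/N$ and weight $2-2i/N$. We can run $H$ in $[0,1/2]$ and the $i$-th job in $[(i-2)/N,(i-1)/N]$ for $i\ge N/2+2$. The value of this schedule tends to $5/4$ as $N\to\infty$.

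Consider a schedule with advance at most $k$. If $H$ does not appear, then its value is at most $1$. Otherwise at most $k$ jobs follow $H$. By \eqref{eq:feas}, such a job $j$ earns at most
\[x_j(2-2t_j-2x_j)=\int_{s_j}^{t_j}(2-2t)\,dt-3x_j^2.\]
Let the schedule end at time $1-u$. The jobs after $H$ then earn at most $(1-t_H)^2-u^2-3\sum x_j^2$, where $u+\sum x_j=1-t_H$. By the Cauchy--Schwarz inequality this is at most $\frac k{k+3}(1-t_H)^2$. So the value of the schedule is at most
\[s_H+2(t_H-s_H)+\frac k{k+3}(1-t_H)^2.\]
This expression increases with $t_H$, and $t_H\le(1+s_H)/2$. It is therefore at most $1+\frac k{4(k+3)}=\frac54\bigl(1-\frac3{5(k+3)}\bigr)$.

For the lower bound, take an optimal synchronized schedule for an arbitrary instance. Put $q=2^{-1/k}$ and $\lambda=(\ln2)/k$. Choose $U$ uniformly in $[0,1)$ and call the numbers $q^{i+U}$, $i\in\mathbb Z$, grid points. For each grid point $g\in(s_j,t_j]$, give the interval $(qg,g]$ to job $j$. Delete the jobs that receive nothing. The remaining jobs keep their order and occupy consecutive intervals $(s'_j,t'_j]$ with $s_j'\ge qs_j$ and $t'_j\le t_j$. Thus
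\[2t'_j-s'_j\le p_j+(1-q)s_j\le(1+\lambda)p_j,\]
and dividing all times by $1+\lambda$ restores \eqref{eq:feas}. The expected density of grid points at $g$ is $1/(\lambda g)$. So the expected final length of $j$ is
\[\frac{1-q}{\lambda(1+\lambda)}\,x_j\ge\frac{1-\lambda/2}{1+\lambda}\,x_j\ge\Bigl(1-\frac{3\lambda}2\Bigr)x_j,\]
and some $U$ gives the required value.

It remains to count overtakings. If $i$ overtakes $j$, then $t_j<p_i\le2t_i$. Hence $j$ and all jobs between $i$ and $j$ originally run in $(t_i,2t_i]$. This interval contains exactly $k$ grid points, so at most $k$ of the jobs that run in it remain. This bounds the advance by $k$. Taking $i$ to be the first remaining job that overtakes $j$ bounds the delay by $k$ as well.
\end{proof}

\section{A tight $12/13$ bound for grouped schedules}\label{sec:grouped}

We first determine which jobs can separate two identical jobs in an optimal schedule.

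\begin{lemma}\label{lem:nest}
Suppose that all jobs appear in every optimal schedule. Let $\cS$ be optimal and synchronized. If a job $H$ lies between two identical jobs $F$ and $F'$ in $\cS$, then $p_H\le p_F$ and $w_H\le w_F$.
\end{lemma}
\begin{proof}
For an arbitrary sequence $\sigma$ of pairs $(p_i,w_i)$, indexed by position, define possibly negative numbers $x_i$ and $y_i$ by
\[2x_i+\sum_{m<i}x_m=p_i,\qquad2y_i+\sum_{m>i}y_m=w_i.\]
Put $t_l=x_1+\cdots+x_l$ and $\Phi(\sigma)=\sum_iw_ix_i$. For any vector $x'$ and any $l$,
\begin{equation}\label{eq:dual}
\sum_{i>l}w_ix'_i=\sum_{i>l}y_i\Bigl(2x'_i+\sum_{l<m<i}x'_m\Bigr).
\end{equation}
For $x'=x$ the term in parentheses is $p_i-t_l$. This has two consequences.

(i) If $\sigma$ is an ordering of $\jobs$ with $x_i>0$ for $i\le l$ and $y_i>0$ for $i>l$, then $\Phi(\sigma)\le\opt$. Indeed, run the jobs in this order in a synchronized way, skipping a job $i$ if the current time is at least $p_i$. The resulting lengths $x'$ agree with $x$ up to position $l$. For them the term in parentheses in \eqref{eq:dual} is at least $p_i-t_l$, so this schedule has value at least $\Phi(\sigma)$.

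(ii) Deleting position $l$ from $\sigma$ decreases $\Phi$ by $x_l(w_l-\sum_{i>l}y_i)=2x_ly_l$. Hence adding $(\delta,\omega)$ to the pair at position $l$ increases $\Phi$ by $y_l\delta+x_l\omega+\delta\omega/2$.

For the sequence of $\cS$, all $x_i$ are positive. Deleting a position leaves the sequence of another synchronized schedule, which is not optimal by assumption. By (ii), all $y_i$ are positive too.

Let $F,H,F'$ occupy positions $a<b<c$. If $p_H\le p_F$, then Lemma~\ref{lem:swap} gives $w_H\le w_F$ and we are done. So suppose that $\delta=p_H-p_F>0$. Lemma~\ref{lem:swap} for $H$ and $F'$ gives $\omega=w_H-w_F\ge0$.

Replace $H$ by a third copy of $F$, and from now on let $x$ and $y$ refer to the new sequence. All $x_i$ are still positive. Those before position $b$ are unchanged, those after it have grown, and $x_b>0$ because $F'$ starts in $\cS$ before time $p_F$. The same argument, read from right to left with weights in place of processing times, shows that all $y_i$ are still positive. Moreover,
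\[2x_b\le p_F-\sum_{i\le a}x_i=x_a,\qquad2y_b\le w_F-\sum_{i\ge c}y_i=y_c.\]
For $l\in\{a,b,c\}$, let $\sigma_l$ be obtained by putting $H$ in place of the copy at position $l$. Each $\sigma_l$ satisfies the hypothesis of (i), and $\Phi(\sigma_b)=\opt$. But by (ii),
\[\Phi(\sigma_a)+\Phi(\sigma_c)-2\Phi(\sigma_b)=(y_a+y_c-2y_b)\delta+(x_a+x_c-2x_b)\omega>0,\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:grouped}
Every instance has a grouped schedule of value at least $\frac{12}{13}\opt$.
\end{lemma}
\begin{proof}
Put $\rho=12/13$. Suppose that $\jobs$ is a minimal counterexample, and let $\cS$ be an optimal synchronized schedule with lengths $x$. By Lemma~\ref{lem:min}, Lemma~\ref{lem:nest} applies. Let $H$ be the first job of $\cS$. By a copy of $H$ we mean $H$ or a job identical to it. Let $A$ be the set of jobs up to and including the last copy, and let $T$ be the completion time of that copy. By Lemma~\ref{lem:nest}, $p_j\le p_H$ and $w_j\le w_H$ for all $j\in A$. No job $j\in A$ is identical to a job outside $A$, since the lemma would then give the reverse inequalities and make $j$ a copy of $H$.

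Suppose that $A\ne\jobs$. Give the jobs outside $A$ the processing times $p_j-T$. By minimality, this instance has a grouped schedule $\cS'$ of value at least $\rho\sum_{j\notin A}w_jx_j$. Let $z$ equal $\rho x$ on $A$ and the lengths of $\cS'$ elsewhere. The grouped schedules of $A$ cover $z$ on $A$ by Lemma~\ref{lem:min}. Since $z(A)\le T$, we can apply Lemma~\ref{lem:append} to the jobs of $\cS'$ one after another. All schedules obtained in this way are grouped, and one of them has value at least $\rho\cdot\opt$. This is a contradiction, so $A=\jobs$.

Scale times and weights so that $p_H=w_H=1$. Let $\mu$ be the number of copies of $H$ and put $\beta=1-2^{-\mu}$. As $\cS$ is not grouped, $\mu\ge2$. The copies alone earn $\beta$, while $\opt\le1$. Hence $\beta<12/13$ and $\mu\le3$.

Call the jobs that are not copies \emph{ordinary}. Let $O_1$ be the optimum for the ordinary jobs with weights $w_j-\beta$, and let $O_2$ be their optimum with processing times $p_j-\beta$. In each case we omit the jobs whose reduced parameter is not positive. By minimality, both instances have grouped schedules within the factor $\rho$. Run all copies after the first of these schedules, or before the second. Copies started at time $Y$ earn $\beta(1-Y)$, so we get a grouped schedule for $\jobs$ of value at least $\beta+\rho\max\{O_1,O_2\}$. It now suffices to prove
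\begin{equation}\label{eq:goal}
\opt\le\frac{13}{12}\beta+\frac{O_1+O_2}2.
\end{equation}

Let $I$ consist of all jobs except the first and the last, both of which are copies. The first earns $1/2$ and the last earns $(1/2-x(I))/2$, so
\[\opt=\frac34+\sum_{j\in I}\Bigl(w_j-\frac12\Bigr)x_j.\]
The sum is at most the total area of the non-overlapping rectangles $[s_j,t_j]\times[1/2,w_j]$, $j\in I$, which lie in $[1/2,1]^2$. Their area inside the square $[1/2,\beta]^2$ is at most $(\beta-1/2)^2$.

The area of ordinary jobs above height $\beta$ is at most $O_1/2$. Indeed, they can run from time $0$ with doubled lengths, because $2(t_j-1/2)+2x_j=2p_j-1\le p_j$. Their area to the right of time $\beta$ is at most $O_2/2$. Indeed, their parts after time $\beta$ give a schedule for the processing times $p_j-\beta$, and $w_j-1/2\le w_j/2$.

If $\mu=2$, then all jobs of $I$ are ordinary, and \eqref{eq:goal} follows from $\frac34+\frac1{16}=\frac{13}{12}\cdot\frac34$. If $\mu=3$, then $I$ contains one copy. By \eqref{eq:feas}, its length is at most $1/4$, and at most $1/16$ of this length lies after time $7/8$. Its area outside the square is thus at most $\frac14\cdot\frac18+\frac1{16}\cdot\frac38=\frac7{128}$. Now \eqref{eq:goal} follows from
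\[\frac34+\frac9{64}+\frac7{128}=\frac{121}{128}<\frac{13}{12}\cdot\frac78.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:grouped}
The ratio of grouped schedules is exactly $12/13$. In particular, an algorithm that sequences the jobs on $\cM$ by a linear order on the distinct pairs $(p_j,w_j)$ cannot guarantee more than $\frac{12}{13}\opt$. This holds even if the order depends on the instance and the jobs and their lengths are chosen optimally.
\end{theorem}
\begin{proof}
Such an algorithm produces grouped schedules, so by Lemma~\ref{lem:grouped} we only need an example. Take two large jobs with $p_j=w_j=4$ and $N$ small jobs with $p_j=w_j=3$. The synchronized schedule with all small jobs between the two large ones has value tending to $8+3+2=13$ as $N\to\infty$.

Consider a grouped schedule. If the small jobs come first and end at time $T\le 3$, then by Observation~\ref{obs:half}(b) its value is at most $3T+4\cdot\frac34(4-T)=12$. If the large jobs come first, then they end at a time $T\le3$, and the value is at most $4T+3(3-T)\le12$.
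\end{proof}

\section{Open problems and further research}

Theorem~\ref{thm:delay} gives the worst-case value of the best schedule with delay at most $k$, but its proof starts from an optimal schedule. We do not know whether the best such schedule can be computed exactly in polynomial time for fixed $k\ge1$. Theorem~\ref{thm:advance} determines only the order of the loss; its leading constant lies between $3/5$ and $\frac32\ln2\approx1.04$. Finally, consider a single linear order on the pairs $(p,w)$ that is fixed for all instances, such as an order by $p/w$. By Theorems~\ref{thm:alg} and~\ref{thm:grouped}, the best ratio that such an order can give lies between $2/3$ and $12/13$. Its exact value remains to be found.

\end{document}
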